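# How Fast Can the Leader Move? The Additive Regret of Unimodal Bandits on Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unimodal Thompson Sampling (UTS) only needs to see the neighborhood of the *leader*, the arm with the best empirical mean. Its regret bound consists of the optimal logarithmic term and an unspecified additive constant. We determine, up to logarithmic factors, how small this constant can be on the line graphs with $K$ arms on which UTS was evaluated. For UTS it is $K^3$. For the best policy with the same access to the graph it is $K^{3/2}$, whereas $K$ suffices when every arm can be pulled from the start. If each arm is adjacent to the $w$ nearest arms on each side, the optimal exponent $3/2$ becomes $(w+2)/(w+1)$. The lower bound follows from a limit on the speed at which the leader can cross narrow cuts of any graph, and it holds for every sampling rule.

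## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and is evaluated by its regret with respect to the best one. In a *Unimodal* MAB (UMAB), the arms are the nodes of a graph and every suboptimal arm has a better neighbor. Only the neighbors of the optimal arm then contribute to the logarithmic term of the regret (Combes and Proutiere 2014).

Paladino, Trovò, Restelli and Gatti (2017) introduce UTS, which runs Thompson Sampling around the leader. They bound its regret by the optimal logarithmic term plus a constant $\tilde C$. Their Remark 1 points out that UTS does not need the graph: an oracle for the neighborhood of the current leader is enough. This matters in social networks, where the graph is expensive to discover. Their experiments single out lines with a gentle slope as difficult for UTS.

The logarithmic term cannot be improved, so we ask how far $\tilde C$ can be improved with that oracle. The obstacle is that the leader cannot be moved at will. Some arms keep an unusually low empirical mean for a long time, and others an unusually high one. To move through an arm of the first kind, the learner must first wear down the nearby arms of the second kind that it has already met.

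Our contributions are the following.

- We prove a lower bound on the time the leader needs to cross a sequence of cuts of size $w$. It gives $\tilde C=\Omega(K^{(w+2)/(w+1)})$ for every policy that relies on the oracle.
- We design an asymptotically optimal policy that relies on the oracle and matches this bound, up to logarithmic factors, for every $w$.
- We show that the constant of UTS on the line lies between $cK^3$ and $CK^3\log K$. Its regret is at least of order $K\log^2T$ for all horizons $K^2\le T\le e^K$.

## 2 Related work

Combes and Proutiere (2014) prove the asymptotic lower bound and match it with OSUB, which also plays around the leader. Their finite-time bound allows order $\Delta^{-2}$ pulls of each distant arm when the slope is $\Delta$. This amounts to order $K^3$ on the lines studied here. Trinh et al. (2020) point out a gap in the original analysis of UTS and give a new proof, for a version that first pulls every arm once. IMED-UB (Saber, Ménard and Maillard 2021) uses the same initialization, and MINTS (Wang 2026) keeps a posterior over all arms. These three policies need more than the oracle, so our lower bound does not apply to them. Nguyen et al. (2019) study noisy hill climbing in which the current node need not be the leader. We know of no earlier lower bound on the cost of the leader oracle on lines.

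The probability that a sample mean stays on one side of a level is the subject of ballot theorems (Takács 1967). Bayati et al. (2020) and Banihashem et al. (2023) use such probabilities to study the greedy policy. We use them against all sampling rules at once. The last two phases of our algorithm adapt successive elimination (Even-Dar, Mannor and Mansour 2006) and the empirical-divergence rules of Honda and Takemura (2010) and Saber et al. (2021). Our upper bound for UTS follows the method of Agrawal and Goyal (2013), as does the analysis of Trinh et al.

## 3 Problem Formulation

The arms $1,\dots,K$ are the nodes of a graph. Arm $i$ has neighborhood $N(i)$, and $N^+(i)=N(i)\cup\{i\}$. Rewards are independent and Bernoulli with means $\mu_i\in[0.1,0.9]$, the range used by Paladino et al. The unique optimal arm $i^*$ has mean $\mu^*$, and $g_i=\mu^*-\mu_i$. A policy $\mathfrak U$, which may know the horizon $T$, pulls arm $i_t$ at round $t$. Its regret is $R_T(\mathfrak U)=\mathbb E\sum_{t\le T}g_{i_t}$.

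Let $\bar X_{i,n}$ be the average of the first $n$ rewards of arm $i$, with $\bar X_{i,0}=0$. At the beginning of a round, $n_i$ is the number of pulls of $i$ so far, or its *count*, and $\hat\mu_i=\bar X_{i,n_i}$. The leader $l(t)$ maximizes $\hat\mu_i$, with ties broken by the policy. We call $s=l(1)$ the *start*, and we condition on it if it is random.

**Definition 1.** A policy is *leader-driven* if $i_t\in\bigcup_{u\le t}N^+(l(u))$ for every $t$. The arms in this union are *revealed*.

UTS and OSUB, as originally stated, are leader-driven. The definition is more permissive than either, since a revealed arm stays available forever.

**Definition 2.** The *line of width $w$* joins $i$ and $j$ when $1\le|i-j|\le w$. A *$\Delta$-ramp* is an instance on this graph whose mean increases by an amount in $[\Delta,2\Delta]$ at each unit step of the index towards $i^*$. The *benchmark* $\mathcal B_K$ is the set of $\Delta$-ramps with $\Delta=0.8/(K-1)$.

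For $w=1$, the benchmark contains the instances $\mu_i=0.9-0.8|i-i^*|/\max_j|j-i^*|$ of the main line experiments of Paladino et al. Every $\Delta$-ramp with $\Delta\le0.4$ has $K\le2/\Delta$.

Let $KL$ be the Bernoulli divergence, and set
$$c^*(\mu)=\sum_{i\in N(i^*)}\frac{g_i}{KL(\mu_i,\mu^*)}.$$
A policy with subpolynomial regret on all unimodal instances satisfies $\liminf_T R_T/\log T\ge c^*(\mu)$ (Combes and Proutiere 2014). On a $\Delta$-ramp, $c^*(\mu)=\Theta(1/\Delta)$.

Fix $\varepsilon\in(0,1]$. The smallest constant for which the bound of Paladino et al. holds on the benchmark is
$$\tilde C_K(\mathfrak U)=\sup_{\mu\in\mathcal B_K}\ \sup_{T\ge3}\Big\{R_T(\mathfrak U)-(1+\varepsilon)c^*(\mu)\,[\log T+\log\log T]\Big\}.$$

Throughout, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $w$ and $\varepsilon$. The notation $\tilde O(\cdot)$ also hides a power of $\log(1/\Delta)$ that depends only on $w$.

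## 4 A speed limit for the leader

Let $\mathcal F$ be the event that the first reward is $1$. Its probability is at least $0.1$.

**Theorem 1.** *In an arbitrary graph, let $V_1,\dots,V_m$ be disjoint nonempty sets of at most $w$ arms each, all disjoint from $N^+(s)$. Let $0<\kappa\le1$, and assume that:*

1. *every path from $s$ to $V_{r+1}$ meets $V_r$;*
2. *$|\mu_u-\mu_v|\le\kappa(|r-r'|+1)$ for all $u\in V_r$ and $v\in V_{r'}$.*

*Let $\sigma$ be the first round whose leader is in $V_m$. Every leader-driven policy, even one that knows $\mu$, satisfies*
$$\mathbb P\Big(\sigma\ge c\,m\min\{m^{1/w},\ \kappa^{-1/(w+1)}\}\ \Big|\ \mathcal F\Big)\ge c .$$

*Sketch of proof.* (See Appendix B.) With probability at least $\eta^w$, no arm of a cut ever exceeds its mean by $\eta$. With probability of order $\eta$, an arm exceeds its mean by $3\eta$ throughout its first $\eta^{-2}$ pulls. Thus a stretch of $\eta^{-w}$ cuts is likely to contain a barrier, and crossing it costs $\eta^{-1}$ pulls per cut of the stretch. The slope does not help as long as $\kappa\eta^{-w}\le\eta$. ∎

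On a nearly flat path of a tree, the leader therefore needs order $m^2$ rounds to move $m$ steps, like a simple random walk.

**Corollary 1.** *On a $\Delta$-ramp with $d=|s-i^*|\ge C$, every leader-driven policy satisfies, for all $T$,*
$$R_T\ge c\,d\Delta\,\min\Big\{T,\ d^{1+1/w},\ d\,\Delta^{-1/(w+1)}\Big\}.$$

*Proof.* By symmetry, let $s<i^*$. Apply Theorem 1 with $V_r=\{s+rw+1,\dots,s+(r+1)w\}$, $m=\lfloor d/2w\rfloor-1$ and $\kappa=2w\Delta$. On $\mathcal F$ the past leaders form a connected set (Appendix B). Hence every arm pulled before round $\sigma$ has index at most $s+d/2$, and gap at least $d\Delta/2$. ∎

## 5 The FS algorithm

The Frontier Sweep (FS) algorithm shows that Corollary 1 is tight on the benchmark. It pulls an arm beyond the past leaders only when the current leader has far more samples. The level that the new arm must exceed is then nearly fixed, and most arms exceed it quickly.

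### 5.1 The FS pseudo-code

Set
$$\lambda=\lceil10\log(1/\Delta)\rceil,\qquad \rho(n)=\sqrt{\lambda/n},\qquad J=\lambda^4,\qquad B=\lceil\Delta^{-1/(w+1)}\rceil,\qquad M=B^2 .$$
The arms congruent to $s$ modulo $B$ are *anchors*. Ties for the leadership favor the previous leader, so every leader other than $s$ has already been pulled.

**Algorithm 1: FS.** Input: start $s$, width $w$, slope $\Delta$, horizon $T$.

**Phase 1 (sweeps).** At each round, let $l$ be the leader and $f$ the largest index that has led so far, this round included. The arms $f+1,\dots,f+w$ form the *frontier*.

1. If an anchor in $[s,f]$ has fewer than $M$ pulls, pull it.
2. Otherwise, if $f+w\ge K$, end the sweep.
3. Otherwise, let $b$ be a least pulled frontier arm and $k=\max\{M,n_b\}$. If $(f+1-l)\Delta>3\rho(\min\{n_l,k\})$, end the sweep.
4. Otherwise, pull $l$ if $n_l<Jk$, and pull $b$ if not.

Then perform the mirror-image sweep to the left of $s$, keeping all samples.

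**Phase 2 (elimination).** Make the revealed arms active. For $n=1,\dots,\lceil4\lambda/\Delta^2\rceil$, pull each active arm that has fewer than $n$ pulls. Then deactivate each $j$ with $\bar X_{j,n}<\max_{j'\text{ active}}\bar X_{j',n}-2\rho(n)$.

**Phase 3 (exploitation).** Let $\beta=\log(T/\Delta^3)$. A neighbor $j$ of the leader $l$ is *open* if $n_j<n_l$ and $n_jKL(\hat\mu_j,\hat\mu_l)<\beta$, where $0\cdot\infty=0$. Pull a least pulled open neighbor if there is one, and the leader otherwise.

FS pulls only revealed arms, so it is leader-driven. On the benchmark, its input $\Delta$ is determined by $K$.

### 5.2 Finite-time analysis of FS

**Theorem 2.** *There is $\Delta_0=\Delta_0(w,\varepsilon)>0$ such that, for every $\Delta$-ramp with $\Delta\le\Delta_0$, every start and every $T$,*
$$R_T(\mathrm{FS})\le(1+\varepsilon)c^*(\mu)\log T+\tilde O\big(K^2\Delta^{w/(w+1)}+\Delta^{-1}\big).$$
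*If all arms are available from the start and Phase 1 is skipped, the additive term is $O(\Delta^{-1}\log^2(1/\Delta))$. Moreover, $\limsup_T R_T(\mathrm{FS})/\log T\le c^*(\mu)$ on every unimodal instance on the line of width $w$.*

*Sketch of proof.* (See Appendix C.) In Phase 1, an arm other than an anchor is never pulled again once its empirical mean has crossed a narrow band upwards and then downwards. Only a fraction $\tilde O(1/B)$ of the arms need $M$ pulls to do so. Much larger counts require one of these arms, or an anchor, to lie close to $w$ consecutive arms that all stay low. These events concern different reward sequences, so their probabilities multiply. ∎

## 6 Evaluation on line graphs

We now compare UTS with the optimum. UTS pulls the leader $l$ when the number of earlier rounds led by $l$ is a multiple of $|N^+(l)|$. We call these rounds *forced*. In the other rounds it draws $\theta_i\sim\mathrm{Beta}(1+n_i\hat\mu_i,\,1+n_i(1-\hat\mu_i))$ for each $i\in N^+(l)$ and pulls the maximizer.

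**Theorem 3.** *Let $w=1$. On every $\Delta$-ramp,*
$$R_T(\mathrm{UTS})\le(1+\varepsilon)c^*(\mu)\log T+CK^2\Delta^{-1}\log(2/\Delta).$$
*If $d=|s-i^*|\ge C$ and $T\ge CK$, then*
$$R_T(\mathrm{UTS})\ge c\,d^2\Delta\,\min\{1/\Delta,\ \log(T/K)\}^2 .$$

*Sketch of proof.* (See Appendix D.) A very bad initial run of the next arm is exponentially unlikely, but it makes UTS wait exponentially long. For runs of length at most $1/\Delta$, the two effects cancel. Each pair (length, number of successes) then adds a constant to the expected delay. ∎

**Corollary 2.** *For fixed $w$ and $\varepsilon$ and all large $K$, the constant $\tilde C_K$ satisfies the following bounds.*

| Policy | Lower bound | Upper bound |
|---|---|---|
| UTS, $w=1$ | $cK^3$ | $CK^3\log K$ |
| Best leader-driven policy, $w=1$ | $cK^{3/2}$ | $\tilde O(K^{3/2})$ |
| Best leader-driven policy, any $w$ | $cK^{(w+2)/(w+1)}$ | $\tilde O(K^{(w+2)/(w+1)})$ |
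| Best unrestricted policy | | $CK\log^2K$ |

*Proof.* The upper bounds are Theorems 2 and 3. The start is chosen before any observation. Hence, on one of the two monotone instances of $\mathcal B_K$, we have $d\ge(K-1)/2$ with probability at least $1/2$. Apply Corollary 1 at $T=\lceil K^{(w+2)/(w+1)}\rceil$, where the subtracted term is $O(K\log K)$. Apply Theorem 3 at $T=\lceil e^K\rceil$, where it is $O(K^2)$. ∎

These bounds have two consequences at finite horizons. First, UCB1 ignores the graph and has regret $O(K\log K\log T)$ on the benchmark (Auer, Cesa-Bianchi and Fischer 2002). For $w=1$ and $T=K^{3/2}$, its worst case over the benchmark beats that of every leader-driven policy by a factor $\Omega(\sqrt K/\log^2K)$.

Second, on the instance used above and for $T\ge K^2$,
$$\frac{R_T(\mathrm{UTS})}{c^*(\mu)\log T}\ge c\min\Big\{\log T,\ \frac{K^2}{\log T}\Big\}.$$
In this range, UTS does not come within a constant factor of its asymptotic rate before $T=e^{\Omega(K^2)}$.

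## 7 Conclusions and Future Work

On the line benchmark, the additive constant of UTS can be improved from $K^3$ to $K^{3/2}$ with the same oracle, and no further, up to logarithmic factors. Our results concern growth rates. We have not optimized the constants, and we make no numerical claim for small $K$.

FS uses the slope up to a factor of two, and it pulls arms revealed by past leaders. We leave open whether the same exponent is attainable without the slope, or by pulling only around the current leader. The exact regret of UTS at polynomial horizons is also open.

## References

- Agrawal, S., and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Banihashem, K.; Hajiaghayi, M.; Shin, S.; and Slivkins, A. 2023. Bandit social learning under myopic behavior. *NeurIPS*.
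- Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- Combes, R., and Proutiere, A. 2014. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Nguyen, T.; Shameli, A.; Abbasi-Yadkori, Y.; Rao, A.; and Kveton, B. 2019. Sample efficient graph-based optimization with noisy observations. *AISTATS*.
- Paladino, S.; Trovò, F.; Restelli, M.; and Gatti, N. 2017. Unimodal Thompson sampling for graph-structured arms. *AAAI*. arXiv:1611.05724.
- Saber, H.; Ménard, P.; and Maillard, O.-A. 2021. Indexed minimum empirical divergence for unimodal bandits. arXiv:2112.01452.
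- Takács, L. 1967. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.
- Trinh, C.; Kaufmann, E.; Vernade, C.; and Combes, R. 2020. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*.
- Wang, K. 2026. MINTS: Minimalist Thompson sampling. arXiv:2606.01655.

## Appendix A: Two random walk estimates

Let $X_1,X_2,\dots$ be independent Bernoulli variables with mean $p\in[0.1,0.9]$ and averages $\bar X_k$.

**Lemma 1.**

(a) *For $\theta>0$, $\ \mathbb P(\max_{1\le k\le n}\bar X_k<\theta\mid\bar X_n)\ge1-\bar X_n/\theta$. Hence $\mathbb P(\bar X_k<\theta\text{ for all }k\ge1)\ge1-p/\theta$.*

(b) *There is $\eta_0\in(0,0.01)$ such that, for $0<\eta\le\eta_0$,*
$$\mathbb P\big(\bar X_k>p+3\eta\text{ for all }1\le k\le\lceil\eta^{-2}\rceil\big)\ge c\eta .$$

*Proof.* By exchangeability, $\bar X_n,\bar X_{n-1},\dots,\bar X_1$ is a nonnegative martingale. Doob's maximal inequality gives (a).

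For (b), let $n=\lceil\eta^{-2}\rceil$ and apply (a) to the variables $1-X_k$ with $\theta=1-p-3\eta$. The probability is at least
$$\mathbb E(\bar X_n-p-3\eta)^+\ge\eta\,\mathbb P(\bar X_n\ge p+4\eta).$$
For small $\eta_0$, the last probability is bounded below by the Berry–Esseen theorem. ∎

**Lemma 2.** *Let $W_k=\pm\sum_{i\le k}(X_i-p)$, with a fixed sign, and let $c_0=1/200$. If $x,\alpha,\xi\ge0$ and $\xi(1+\log n)\le c_0$, then*
$$\mathbb P\big(W_k\le x+\alpha k+\xi\sqrt k\text{ for all }k\le n\big)\le C(1+x)(\alpha+n^{-1/2}).$$

*Proof.* The claim is trivial if $\alpha>c_0$. Otherwise we may replace $n$ by $\lfloor c_0^2/\alpha^2\rfloor$ when this is smaller. So assume $\alpha\sqrt n\le c_0$.

Let $\varphi(k)=x+\alpha k+\xi\sqrt k$, and let $\tau$ be the first $k$ with $W_k>\varphi(k)$. The process $Y_k=1+\varphi(k)-W_k$ has increments in $[-1,1]$ and is at least $1$ before $\tau$.

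Fix $j\le n$ with $h=\sqrt j\ge2+x$. Let $\nu$ be the minimum of $\tau$, $j$ and the first time that $Y_k\ge h$. Put $\psi(y)=y(2h-y)$. The increments of $Y$ have variance at least $0.09$. Thus, for $k<\nu$, the conditional expectation of $\psi(Y_{k+1})-\psi(Y_k)$ is at most $2h(\varphi(k+1)-\varphi(k))-0.09$. Summing gives
$$\mathbb E[\psi(Y_\nu)+0.09\,\nu]\le2h\,(1+\mathbb E\varphi(\nu)).$$
Since $Y_\nu\in[0,h+1]$, we have $\psi(Y_\nu)\ge0$. If $\tau>j$, then either $\nu=j$ or $\psi(Y_\nu)\ge h^2-1\ge0.09j$. Therefore
$$\sqrt j\,\mathbb P(\tau>j)\le23\,(1+\mathbb E\varphi(\tau\wedge n)).$$
This also holds, trivially, when $\sqrt j<2+x$.

Let $Q=\max_{1\le j\le n}\sqrt j\,\mathbb P(\tau>j)$. Summing tails gives $\mathbb E(\tau\wedge n)\le1+2Q\sqrt n$ and $\mathbb E\sqrt{\tau\wedge n}\le1+Q(1+\log n)$. Hence $Q\le23(1+x+2c_0+3c_0Q)$, and so $Q\le50(1+x)$. ∎

## Appendix B: Proof of Theorem 1

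On $\mathcal F$, some empirical mean is positive from round 2 on. Every later leader has therefore been pulled, so it equals or is adjacent to an earlier leader. The leaders up to any round thus form a connected set containing $s$. By assumption 1, the cuts receive their first leaders in the order $V_1,\dots,V_m$. In particular, $\sigma\ge m$.

Let $D=\lfloor\min\{m/2,\kappa^{-w/(w+1)}\}\rfloor$. If $D<\eta_0^{-w}$, the bound $\sigma\ge m$ suffices. Otherwise put $\eta=D^{-1/w}\le\eta_0$. Then $\kappa D\le\eta$, so the means within any $2D$ consecutive cuts differ by at most $2\eta$.

**Coupling.** Take independent uniform variables $U_{r,q,n}$ on $[0,1]$. If $u$ is the $q$-th distinct arm pulled in $V_r$, let its $n$-th reward be $\mathbf 1\{U_{r,q,n}\le\mu_u\}$. Arms outside the cuts use separate randomness. Each pull uses a fresh variable, so the law of the process is unchanged.

Let $\mu_r^-$ and $\mu_r^+$ be the smallest and largest means in $V_r$.

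- The cut is *high* if the averages of $(\mathbf 1\{U_{r,1,n}\le\mu_r^-\})_n$ exceed $\mu_r^-+3\eta$ at all lengths from $1$ to $\lceil\eta^{-2}\rceil$.
- The cut is *low* if, for every $q\le w$, the averages of $(\mathbf 1\{U_{r,q,n}\le\mu_r^+\})_n$ stay below $\mu_r^++\eta$ forever.

These events do not depend on the policy. They are independent across cuts and independent of $\mathcal F$. By Lemma 1, a cut is high with probability at least $c\eta$, and low with probability at least $\eta^w=1/D$.

**Cost of a low cut.** Suppose that $\mathcal F$ holds and $\sigma<\infty$. Let $V_r$ be high and $V_{r'}$ low, with $r<r'<r+2D$. Consider the first round led by an arm of $V_{r'}$. Some arm of $V_r$ has been pulled by then, and the first such arm $u$ satisfies
$$\hat\mu_u<\mu_{r'}^++\eta\le\mu_r^-+3\eta .$$
Since $V_r$ is high and $\mu_u\ge\mu_r^-$, this forces $n_u>\eta^{-2}$.

**Counting.** Form $\lfloor m/2D\rfloor$ disjoint groups of $2D$ consecutive cuts. For each group, let $Y$ be the number of high cuts in its first half if its second half contains a low cut, and $0$ otherwise. Let $Z$ be the sum of these independent variables. We have shown that $\sigma\ge\eta^{-2}Z$ on $\mathcal F$.

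The number of high cuts in a first half is a sum of independent indicators, with mean $v\ge cD\eta\ge c$. Independently, the second half contains a low cut with probability at least $1-e^{-1}$. Hence $\mathbb EY\ge v/2$ and $\mathbb EY^2\le v+v^2\le C(\mathbb EY)^2$.

It follows that $\mathbb EZ\ge cm\eta$ and $\mathbb EZ^2\le C(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge cm\eta$ with probability at least $c$. On this event and $\mathcal F$, we get $\sigma\ge cm/\eta=cmD^{1/w}$, as claimed. ∎

## Appendix C: Proof of Theorem 2

We take $\Delta$ small. Then $M\le4/\Delta$ and $B\Delta\le4/B\le\rho(M)$.

Step 4 is reached only if $\min\{n_l,k\}\le9\lambda/\Delta^2$. The arm it pulls therefore has count at most $9J\lambda/\Delta^2$. So Phases 1 and 2 end on every instance, with all counts at most $\Delta^{-3}$.

Let $\mathcal G$ be the event that
$$|\bar X_{j,n}-\mu_j|\le\rho(\min\{n,\Delta^{-3}\})\quad\text{for all }j\text{ and all }n\ge1 .$$
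Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=O(K\Delta^{-3}e^{-2\lambda})=O(\Delta^{16})$. Thus the first two phases contribute $O(1)$ to the regret on $\mathcal G^c$. In C.1–C.4 we work on $\mathcal G$. We use the notation of the right sweep; the left sweep is symmetric.

### C.1 The sweeps reveal the optimal arm

Suppose that step 3 is reached with $i^*>f+w$. Let $r=\min\{n_l,k\}$.

- If $n_b\ge M$, then $\hat\mu_b\le\hat\mu_l$ gives $(f+1-l)\Delta\le\mu_b-\mu_l\le2\rho(r)$.
- If $n_b<M$, then $r\le M$. The last anchor $z\le f$ has at least $M$ pulls, so $(z-l)\Delta\le2\rho(r)$. Also, $(f+1-z)\Delta\le B\Delta\le\rho(r)$.

In neither case does the sweep end. Hence it ends with $i^*\le f+w$. The revealed arms form an interval, so after both sweeps they include $i^*$.

### C.2 Pulls of Phase 1 at counts below $JM$

Put $\gamma(r)=7w\rho(r)$. At step 4, for every $1\le r\le\min\{n_l,k\}$ and every frontier arm $u$,
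$$(f+1-l)\Delta\le3\rho(r),\qquad \hat\mu_l\le\mu_u+\gamma(r).\tag{1}$$
The first inequality holds because step 3 did not end the sweep. The second follows from it, since $u-l\le w(f+1-l)$ and the slope is at most $2\Delta$.

This has two consequences.

- A frontier arm $b$ is pulled only if $\hat\mu_b\le\mu_b+\gamma(M)$, by (1) with $r=M$.
- A leader $l$ is pulled in step 4 only if $\hat\mu_l\ge\mu_l-\gamma(M)$. Indeed, in either sweep $l$ is within distance $B+w$ of an anchor with at least $M$ pulls, so $\hat\mu_l\ge\mu_l-2(B+w)\Delta-\rho(M)$.

Let $\tau_j^+$ be the first $n$ with $\bar X_{j,n}>\mu_j+\gamma(M)$. Let $\tau_j$ be the first later $n$ with $\bar X_{j,n}<\mu_j-\gamma(M)$. At count $\tau_j^+$, a non-anchor $j$ can be pulled only as the leader, after which it is never in a frontier again. At count $\tau_j$ it then cannot be pulled at all. So it gets at most $\tau_j$ pulls in Phase 1.

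For $n\le M$, Lemma 2 gives $\mathbb P(\tau_j^+>n)\le C\rho(n)$, and hence $\mathbb E(\tau_j^+\wedge n)\le C\sqrt{\lambda n}$. At time $\tau_j^+$, the centered sum of rewards is at most $1+\gamma(M)\tau_j^+$. Apply Lemma 2 from that time on, with the opposite sign and $x=1+2\gamma(M)\tau_j^+$. For $n\le M$, this yields
$$\mathbb P(\tau_j>2n)\le C\rho(n)\big(1+\gamma(M)\sqrt{\lambda n}\big)\le C\lambda^{3/2}/\sqrt n .$$

Call $j$ *heavy* if it is an anchor or $\tau_j\ge M$. This depends only on the rewards of $j$. The expected number of heavy arms is $\tilde O(K/B+1)$. The tail bound also gives $\mathbb E\min\{\tau_j,JM\}=\tilde O(B)$. Allowing $JM$ pulls for each anchor, the expected number of pulls at counts below $JM$ is $\tilde O(KB+M)$.

### C.3 Pulls of Phase 1 at larger counts

Let $r$ range over the numbers $M,2M,4M,\dots$ not exceeding $\Delta^{-3}$. Call an arm $u$ *$r$-low* if
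$$\bar X_{u,i}\le\mu_u+\gamma(r)+2\rho(Ji)\quad\text{for all }1\le i<r .$$
This has probability at most $C\rho(r)$, by Lemma 2 with $x=0$, $\alpha=\gamma(r)$ and $\xi=2\lambda^{-3/2}$.

An *$r$-trap* is a pair $(l,f)$ such that $1\le f+1-l\le3\rho(r)/\Delta$, arm $l$ is heavy, and arms $f+1,\dots,f+w$ are all $r$-low. These conditions concern $w+1$ different reward sequences. By independence, the expected number of $r$-traps is
$$\tilde O\big((K/B+1)\,\rho(r)^{w+1}/\Delta\big).\tag{2}$$

*Claim. An arm pulled at a count in $[Jr,2Jr)$ is one of the $w+1$ arms of an $r$-trap.*

Such a pull occurs in step 4. Whichever of $l$ and $b$ is pulled, the rule of step 4 implies $n_l\ge Jr$ and $n_b\ge r$. Thus $l$ is heavy by C.2, and (1) holds with this $r$.

Let $u$ be a frontier arm. It has at least $r$ pulls, all made while it was in the frontier. When it was pulled at a count $i\in[1,r)$, the leader $l'$ of that round had at least $Ji$ pulls. On $\mathcal G$, the empirical mean of $l'$ has since changed by at most $2\rho(Ji)$. In terms of the current empirical means,
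$$\bar X_{u,i}\le\hat\mu_{l'}+2\rho(Ji)\le\hat\mu_l+2\rho(Ji)\le\mu_u+\gamma(r)+2\rho(Ji).$$
So $u$ is $r$-low, which proves the claim.

Each $r$-trap accounts for at most $(w+1)Jr$ such pulls. Since $r\ge B^2$ and $1/\Delta\le B^{w+1}$,
$$r\rho(r)^{w+1}/\Delta=\tilde O\big(r^{(1-w)/2}/\Delta\big)=\tilde O(M).$$
We multiply (2) by $(w+1)Jr$ and sum over the $O(\lambda)$ values of $r$ and over both sweeps. This gives $\tilde O(KB+M)$ pulls in expectation.

Every pull costs at most $2K\Delta\le4$. Together with C.2, Phase 1 contributes regret
$$\tilde O\big(K\Delta(KB+M)\big)=\tilde O\big(K^2\Delta^{w/(w+1)}+1/\Delta\big).$$

### C.4 Phase 2

The optimal arm is never deactivated. A suboptimal arm $j$ is deactivated once $4\rho(n)<g_j$. Since $g_j\ge\Delta|j-i^*|$, the regret is at most $\sum_{j\ne i^*}(1+16\lambda/g_j)=O(\lambda^2/\Delta)$. From the end of this phase on, $\hat\mu_{i^*}\ge\mu^*-\Delta/2$.

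### C.5 Phase 3

Choose $\delta=c\varepsilon\Delta<\Delta/2$ such that
$$KL(\mu_j+\delta,\mu^*-\delta)\ge KL(\mu_j,\mu^*)/(1+\varepsilon)\quad\text{for all }j\neq i^* .\tag{3}$$
This is possible because $KL(\mu_j,\mu^*)\ge2g_j^2$ and the partial derivatives of $KL$ on $[\mu_j,\mu^*]^2$ are $O(g_j)$.

Let $H$ be the largest $n\ge1$ such that $|\bar X_{j,n}-\mu_j|>\delta$ for some $j$, or $0$ if there is none. Hoeffding's inequality gives $\mathbb E(H+1)^2=O(K\delta^{-6})$.

Let $\mathcal E$ be the event that $nKL(\bar X_{j,n},\mu_j-\delta)<\beta$ for all $j,n$ with $\bar X_{j,n}<\mu_j-\delta$. For $x\le\mu_j-\delta$, we have $KL(x,\mu_j)\ge KL(x,\mu_j-\delta)+2\delta^2$. By Chernoff's bound,
$$\mathbb P(\mathcal E^c)\le K\sum_{n\ge1}e^{-\beta-2n\delta^2}=O(1/T).$$
So $\mathcal E^c$ contributes $O(1)$ to the regret.

**Pulls at counts above $H$.** Consider such a pull on $\mathcal E$. The pulled arm never has a larger count than the leader, so $n_l>H$.

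Suppose that $l\ne i^*$, and let $j$ be a neighbor with $\mu_j\ge\mu_l+\Delta$. Then
$$\hat\mu_j\le\hat\mu_l\le\mu_l+\delta<\mu_j-\delta .$$
Hence $n_j\le H<n_l$, and $j$ is open by $\mathcal E$. The pulled arm would then have count at most $H$, a contradiction.

So $l=i^*$. A suboptimal pulled arm $j$ is then an open neighbor of $i^*$, and $1\le n_j<\beta/KL(\mu_j+\delta,\mu^*-\delta)$. By (3), these pulls cost at most
$$(1+\varepsilon)c^*(\mu)\beta=(1+\varepsilon)c^*(\mu)\log T+O(\lambda/\Delta).$$

**Pulls at counts at most $H$.** There are at most $K(H+1)$ of them. By the Cauchy–Schwarz inequality, they contribute $O(1)$ on $\mathcal G^c$.

On $\mathcal G$ we have $H\le\lambda/\delta^2$. Those made while $i^*$ leads therefore cost $O(\Delta\lambda/\delta^2)=O(\lambda/\Delta)$.

If $l\ne i^*$ leads, then $\hat\mu_l\ge\mu^*-\Delta/2\ge\mu_l+g_l/2$, so $n_l\le4\lambda/g_l^2$. The pulled arm $j$ has $n_j\le n_l$ and $g_j\le(2w+1)g_l$. Each suboptimal $j$ is thus pulled $O(\lambda/g_j^2)$ times in such rounds, at a total cost of $O(\lambda^2/\Delta)$.

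Adding the three phases proves the first bound. Omitting Phase 1 proves the second.

Finally, consider an arbitrary unimodal instance. The first two phases have bounded length. The argument for counts above $H$ applies with any sufficiently small $\delta$, and both $K\,\mathbb E(H+1)$ and $T\,\mathbb P(\mathcal E^c)$ are bounded in $T$. Letting $T\to\infty$ and then $\delta\to0$ proves the last claim. ∎

## Appendix D: Proof of Theorem 3

For $\theta\sim\mathrm{Beta}(1+S,1+k-S)$ and $y\ge S/k$,
$$\mathbb P(\theta\ge y)=\mathbb P(\mathrm{Bin}(k+1,y)\le S)\le\mathbb P(\mathrm{Bin}(k,y)\le S)\le e^{-kKL(S/k,\,y)}.\tag{4}$$
The symmetric bound holds for the lower tail.

### D.1 Lower bound

Let $s<i^*$, and run UTS forever. Put $n=\lfloor\min\{1/\Delta,\tfrac13\log(T/K)\}\rfloor$. The hypotheses allow us to assume that $n$ exceeds any fixed constant.

The first round pulls $s$, so $\mathcal F$ depends only on the rewards of $s$. Let $\sigma_j$ be the first round led by $j$. As in Appendix B, on $\mathcal F$ the arms to the right of $s$ lead for the first time in increasing order.

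Fix $b$ with $s+2\le b\le s+d/2$, and let $a=b-1$. Define the delay $D_b=\sigma_b-\sigma_a$, with $D_b=\infty$ if $\sigma_b=\infty$. We show that
$$\mathbb E\big[\min\{D_b,T/K\}\,\mathbf 1_{\mathcal F}\big]\ge cn^2 .\tag{5}$$

Let $\mathcal A$ be the event that $\bar X_{a,i}>0.08$ for all $i\ge1$, and $\bar X_{a,i}\ge\mu_a-1/n$ for all $i\ge n^4$. By Lemma 1(a), applied to the complemented rewards, and Hoeffding's inequality, $\mathbb P(\mathcal A)\ge0.01$.

Call $k\in[n/2,n]$ *bad* if $\bar X_{b,k}\le0.03$ and $\bar X_{b,i}<0.06$ for all $i\le k$. Put $y=\mu_a-2/n\in[0.09,0.9]$. Let $q_k$ be the mass of $\mathrm{Bin}(k,y)$ at the point $k\bar X_{b,k}$. Note that $q_k\ge0.09^n$.

**The wait at a bad count.** Condition on reward sequences for which $\mathcal F\cap\mathcal A$ holds and $k$ is bad. Arm $a$ is pulled before $b$ and then stays above $0.08$. So $b$ cannot lead while $n_b\le k$.

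Let $\zeta_k$ be the number of rounds that begin with $n_b=k$, with $\zeta_k=\infty$ if this count is never reached. Then $D_b\ge\sum_{k\text{ bad}}\zeta_k$.

While $n_b\le k$, arm $b$ can be pulled only in a round led by $a$, and only if $\theta_b\ge\theta_a$. The forced rounds thus ensure $n_a\ge k/3$ when $n_b=k$. Consider the rounds led by $a$ in which $n_b=k$.

- At most $3n^4$ of them have $n_a<n^4$. In each, (4) with threshold $0.07$ bounds the probability of pulling $b$ by $2e^{-cn}$.
- In each of the others, this probability is at most $\mathbb P(\theta_b\ge y)+\mathbb P(\theta_a\le y)\le2q_k+e^{-2n^2}\le3q_k$. Here we used (4), and the fact that the mass of $\mathrm{Bin}(k,y)$ at $S-1$ is at most half its mass at $S$ when $S\le0.03k$.

A union bound shows that $\zeta_k<1/(12q_k)$ has conditional probability at most $6n^4e^{-cn}+1/4\le1/2$.

**Averaging over the rewards.** We have $\sum_k1/(12q_k)\le n\,0.09^{-n}\le e^{3n}\le T/K$. Hence, on $\mathcal F\cap\mathcal A$,
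$$\min\{D_b,T/K\}\ge\sum_{k\text{ bad}}\min\{\zeta_k,\ 1/(12q_k)\}.$$
Given $k\bar X_{b,k}=S\le0.03k$, Lemma 1(a) shows that $k$ is bad with probability at least $1/2$. The rewards of $s$, $a$ and $b$ are independent, so the left side of (5) is at least
$$c\sum_{n/2\le k\le n}\ \sum_{0\le S\le0.03k}\frac{\mu_b^S(1-\mu_b)^{k-S}}{y^S(1-y)^{k-S}} .$$
Since $0<\mu_b-y\le4/n$, each ratio is at least $(1-40/n)^n\ge c$. There are at least $cn^2$ terms, which proves (5).

On $\mathcal F$, every pull before round $\sigma_{\lfloor s+d/2\rfloor}$ costs at least $d\Delta/2$. The number of such rounds within the horizon is at least $\sum_b\min\{D_b,T/K\}$. Summing (5) over $b$ gives $R_T\ge cd^2\Delta n^2$.

### D.2 Upper bound

Let $p_n$ be the probability, given the first $n$ rewards of an arm $j$, that its Thompson sample exceeds $\mu_j-\delta>0$. Lemma 2 of Agrawal and Goyal (2013), with Pinsker's inequality, gives $\mathbb E[1/p_n-1]\le3/\delta$ for $n<8/\delta$, and otherwise
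$$\mathbb E[1/p_n-1]\le C\Big(e^{-n\delta^2/2}+\frac{e^{-2n\delta^2}}{(n+1)\delta^2}+\frac1{e^{n\delta^2/4}-1}\Big).$$

Consider an unforced round with $j\in N^+(l)$. The conditional probability that all Thompson samples are at most $\mu_j-\delta$ is at most $1/p_{n_j}-1$ times that of pulling $j$. Arm $j$ is pulled at most once at each count. Therefore the expected number of such rounds in which all samples are at most $\mu_j-\delta$ is at most
$$\sum_{n\ge0}\mathbb E[1/p_n-1]=O\big(\delta^{-2}\log(2/\delta)\big).\tag{6}$$

**Suboptimal leaders.** Let $i\ne i^*$ lead $L_i$ of the first $T$ rounds, and let $j$ be its better neighbor. At most $L_i/2+1$ of these rounds are forced. Each of the others is of one of three kinds.

1. Arm $j$ is pulled. Then $\hat\mu_j\le\mu_j-\Delta/2$ or $\hat\mu_i\ge\mu_i+\Delta/2$. Each count of $j$ occurs in at most one such round, and each count of $i$ in at most three. By Hoeffding's inequality, their expected number is $O(\Delta^{-2})$.
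2. All samples are at most $\mu_j-\Delta/3$. These rounds are counted by (6).
3. An arm $u\ne j$ is pulled with $\theta_u>\mu_u+2\Delta/3$. In expectation, $O(\Delta^{-2})$ of these pulls have $n_u\le14/\Delta^2$ or $\hat\mu_u>\mu_u+\Delta/3$. In any other case, (4) bounds the conditional probability by $1/20$, for each of the at most two arms $u$.

Hence $\mathbb EL_i\le0.6\,\mathbb EL_i+O(\Delta^{-2}\log(2/\Delta))$. Each round costs at most $2K\Delta$, so the suboptimal leaders contribute $O(K^2\Delta^{-1}\log(2/\Delta))$.

**The optimal leader.** Take $\delta$ as in (3). Rounds led by $i^*$ in which all samples are at most $\mu^*-\delta$ are counted by (6). In the others, a neighbor $u$ is pulled only if $\theta_u>\mu^*-\delta$.

In expectation, $O(\delta^{-2})$ of these pulls have $\hat\mu_u>\mu_u+\delta$. Otherwise, once $n_u\ge\log T/KL(\mu_u+\delta,\mu^*-\delta)$, inequality (4) bounds the probability of such a pull by $1/T$ per round. Since $g_u\le2\Delta$, inequality (3) shows that the rounds led by $i^*$ contribute at most
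$$(1+\varepsilon)c^*(\mu)\log T+O\big(\Delta^{-1}\log(2/\Delta)\big).$$
Adding the two contributions completes the proof. ∎
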